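# DP-SGD Leaks No More Membership Than a Random Subsample, Under Any Data Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained on personal data can reveal who was in the training set, and Differential Privacy (DP) is the usual remedy. The standard bounds on Membership Inference Attacks (MIAs), however, assume independent records. Humphries et al. showed that these bounds fail under dependence, and recommended representative training sets. This left open which data distributions are safe, and what private training guarantees on the others.

We answer both questions. For every joint distribution of $n$ records, every architecture and every $m<n$, we prove that the membership advantage against DP-SGD with privacy parameter $\mu$ is at most $\pi(m)+2\mu n/m$. Here $\pi(m)$ is the advantage of an adversary who sees no model and knows $m$ other members chosen at random. We prove a similar bound for pure DP, and converses to both. When a constant fraction of the population is sampled, these results determine exactly the advantage that no constant privacy budget removes. It is zero if and only if subgroup frequencies concentrate exponentially outside a rare event. No privacy accountant can give our DP-SGD bound, since it fails for another algorithm with a stronger Gaussian DP guarantee. For general approximate DP we give a separate, geometric characterization.

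## 1 Introduction

Machine learning is routinely applied to medical, financial and behavioral records. In a Membership Inference Attack (MIA) [28, 31], an adversary uses a trained model to decide whether a given record was used to train it. The standard defense is Differential Privacy (DP) [13], usually implemented by differentially private stochastic gradient descent (DP-SGD) [1]. Yeom et al. [31] proved that DP bounds the *membership advantage* when records are independent and identically distributed (IID).

Real records are collected by hospital, by household or by quota. Humphries et al. [19] defined a membership experiment for an arbitrary joint distribution of the training set, and showed that ordinary attacks on DP-SGD then exceed the IID bound by a wide margin. The only general remedy they found was to divide the privacy budget by $n$. They concluded that representative training data is essential, and the later version of their paper raises the possibility of better bounds for particular distributions.

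Known positive results restrict the dependence. They require, for example, a small influence matrix [16], a small set of records that screens each record from the others [29], or near-independence of each record from all the others together [22]. They do not identify the distributions on which membership inference is prevented.

We first prove a bound that assumes nothing about the data. DP is commonly explained through an adversary who knows all records but one. We show that for DP-SGD a small random sample of the records can play this role: to an adversary who knows many more than $\mu n$ random members, the model reveals almost nothing about a further member. The main difficulty is to retain the benefit of mini-batch sampling, because the sampling noise itself depends on the data. We handle this with an entropy inequality for Gaussian-smoothed random sums. We then show that private algorithms can reproduce the leakage of a small sample, which turns the bound into a characterization.

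Our contributions are as follows:

- We bound the membership advantage of DP-SGD and of pure DP under *arbitrary* data dependence (Theorem 3.1). The bounds have small explicit constants and do not depend on the size of the model or of the population.
- We prove converse bounds for every distribution of distinct records (Theorem 4.1).
- We define representativeness, and show that it is necessary and sufficient for pure DP to prevent membership inference. When a constant fraction of the population is sampled, the same holds for DP-SGD, and we determine the residual advantage exactly (Theorems 5.1 and 5.2).
- We show that these guarantees do not follow from the privacy parameters of DP-SGD (Theorem 5.3). We also characterize, more coarsely, the distributions that are safe for all approximate DP algorithms (Theorem 5.4).

## 2 Preliminaries

Table 1 lists our notation. Logarithms are natural. We write $I$ for mutual information, $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation distance, and $\Phi$ for the standard normal distribution function.

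**Table 1: Notation**

| Notation | Description |
|---|---|
| $\mathcal Z$, $N$ | Finite population of possible records, and its size |
| $S$, $h$ | Training set (a multiset of $n$ records), and its histogram in $\mathbb R^{\mathcal Z}$ |
| $\mathcal D$ | Distribution of $S$, which is arbitrary |
| $z_1,\dots,z_n$ | The records of $S$ in uniformly random order |
| $z_{\le k}$ | $(z_1,\dots,z_k)$ |
| $\bar D$ | Distribution of $z_1$ |
| $a$ | A *release*, that is, a randomized function of $S$ |
| $\mathrm{dist}(S,S')$ | Number of replacements needed to turn $S$ into $S'$ |

The random order is only a device for the analysis. Given $S$, it is independent of every release.

### 2.1 Membership Inference Attacks

We use the non-IID experiment of Humphries et al. [19].

> **Algorithm 1: Membership experiment with data dependencies**
> 1. Sample $S\sim\mathcal D$ and compute the release $a$.
> 2. Flip a fair coin. On heads, let $z$ be a uniformly random record of $S$. On tails, draw $z\sim\bar D$ independently.
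> 3. The adversary, who knows $\mathcal D$ and the training algorithm, receives $(a,z)$ and guesses the coin.

The advantage of an attack is its true positive rate minus its false positive rate. Let $\mathrm{Adv}(a)$ be the best advantage against $a$. For a subgroup $R\subseteq\mathcal Z$, put
$$\mathrm{gap}_R(S)=\frac1n\sum_{z\in R}h_z-\bar D(R).$$
An optimal attack accepts the records in some set $R(a)$, so
$$\mathrm{Adv}(a)=\mathrm{TV}\big(\mathrm{Law}(a,z_1),\mathrm{Law}(a)\otimes\bar D\big)=\max_{R(\cdot)}\mathbb E\,\mathrm{gap}_{R(a)}(S)=\frac{\mathbb E\|\mathbb E[h\mid a]-\mathbb Eh\|_1}{2n}.\tag{1}$$

### 2.2 Differential Privacy in Machine Learning

**Definition 2.1.** An algorithm $A$ is $(\varepsilon,\delta)$-DP if $\Pr(A(S)\in E)\le e^\varepsilon\Pr(A(S')\in E)+\delta$ for every event $E$ whenever $\mathrm{dist}(S,S')=1$. The case $\delta=0$ is *pure* DP.

At distance $t$, the same inequality holds with parameters $(t\varepsilon,te^{t\varepsilon}\delta)$. This is known as group privacy.

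> **Algorithm 2: DP-SGD with sampling rate $q$, noise multiplier $\sigma$ and $T$ steps**
> 1. Draw a seed $y_0$ independently of the data.
> 2. For $t=1,\dots,T$:
>    - Using $y_{<t}$, choose a map $\phi_t:\mathcal Z\to\mathbb R^d$ with $\|\phi_t(z)\|\le1/\sigma$ for all $z$.
>    - Put each record of $S$ in the batch independently with probability $q$.
>    - Set $y_t=\sum_{z\in\text{batch}}\phi_t(z)+\xi_t$, with fresh $\xi_t\sim\mathcal N(0,\mathrm{Id})$.
> 3. Release any function of $y=(y_0,\dots,y_T)$.

In ordinary training, $\phi_t(z)$ is the clipped gradient divided by $\sigma$ times the clipping norm. Algorithm 2 thus covers any architecture, any optimizer that uses the noisy gradients, and the release of all checkpoints. We define its privacy parameter $\mu$ by
$$\mu^2=Tq^2\kappa,\qquad \kappa=\tfrac12\big(e^{2/\sigma^2}-1\big)\ge\sigma^{-2}.\tag{2}$$
For large $\sigma$ we have $\mu\approx q\sqrt T/\sigma$, the usual Gaussian DP parameter of DP-SGD [6].

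For a fixed $\mathcal D$, let $\mathrm{Adv}_{\rm sgd}(\mu)$, $\mathrm{Adv}_{\rm pure}(\varepsilon)$ and $\mathrm{Adv}_{\rm apx}(\varepsilon,\delta)$ be the supremum of $\mathrm{Adv}(a)$ over, respectively, DP-SGD with parameter at most $\mu$, all $(\varepsilon,0)$-DP algorithms, and all $(\varepsilon,\delta)$-DP algorithms.

### 2.3 Known Guarantees against Membership Inference

**Theorem 2.1 (Humphries et al. [19]).** *For IID records, $\mathrm{Adv}_{\rm apx}(\varepsilon,\delta)\le(e^\varepsilon-1+2\delta)/(e^\varepsilon+1)$.*

By (1), the advantage is an expected generalization gap. The following result therefore applies to it.

**Theorem 2.2 (Kontorovich et al. [22]).** *For a random tuple $X$ of $n$ records, let*
$$\psi=\sup_x\frac1n\sum_i\mathrm{TV}\big(\mathrm{Law}(X_i),\mathrm{Law}(X_i\mid X_{-i}=x_{-i})\big).$$
*Then $\mathrm{Adv}_{\rm apx}(\varepsilon,\delta)\le e^\varepsilon-1+\delta+\psi$.*

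The term $\psi$ conditions on all other records, and it does not shrink as noise is added.

## 3 Bounds on Membership Inference under Arbitrary Data Dependencies

In this section we compare a private model with a random sample of its training set.

### 3.1 An Experiment without a Model

> **Algorithm 3: Known-members experiment, for $0\le m<n$**
> 1. Sample $S\sim\mathcal D$ and give $z_{\le m}$ to the adversary.
> 2. Flip a fair coin. On heads, let $z=z_{m+1}$. On tails, draw $z\sim\bar D$ independently.
> 3. The adversary receives $z$ and guesses the coin.

The best advantage in this experiment is
$$\pi(m)=\mathrm{TV}\big(\mathrm{Law}(z_{\le m+1}),\mathrm{Law}(z_{\le m})\otimes\bar D\big).$$
It depends only on $\mathcal D$, and it vanishes for IID data. It is nondecreasing in $m$, since the records are exchangeable and the adversary may ignore some of them.

The next lemma uses the chain-rule argument known as pinning or correlation rounding [25, 26].

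**Lemma 3.1.** *Let $a$ be a release, let $0\le k\le m<n$, and put $\iota=I(a;S\mid z_{\le k})/(m-k+1)$. Then some $j\in\{k,\dots,m\}$ satisfies $I(a;z_{j+1}\mid z_{\le j})\le\iota$, and*
$$\mathrm{Adv}(a)\le\pi(m)+\sqrt{\iota/2}.$$

*Proof.* Given $S$, the release is independent of the order. Hence
$$\sum_{j=k}^m I(a;z_{j+1}\mid z_{\le j})\le I(a;z_{\le n}\mid z_{\le k})=I(a;S\mid z_{\le k}),$$
which gives $j$. Draw $\hat a$ from $\mathrm{Law}(a\mid z_{\le j})$ with fresh randomness. By Pinsker's inequality, $(a,z_{j+1})$ and $(\hat a,z_{j+1})$ are within total variation $\sqrt{\iota/2}$.

Now $\hat a$ is computed from $z_{\le j}$ and has the same law as $a$. So $(\hat a,z_{j+1})$ is within $\pi(j)\le\pi(m)$ of $\mathrm{Law}(a)\otimes\bar D$. Since $(a,z_{j+1})$ has the same law as $(a,z_1)$, the claim follows from (1). ∎

### 3.2 Predicting DP-SGD from a Subsample

To use Lemma 3.1, we predict each noisy gradient from $k$ known records. Predicting only its mean is not enough. The mini-batch fluctuations would then cost order $qn/\sigma^2$ nats per step, whereas we need a cost proportional to $q^2$. We therefore predict the entire distribution of the batch sum.

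For a finitely supported signed measure $\nu$ on $\mathbb R^d$, define the Hilbert seminorm
$$\|\nu\|_K^2=\iint\tfrac12\big(e^{2\langle u,v\rangle}-1\big)\,d\nu(u)\,d\nu(v)=\sum_{j\ge1}\frac{2^{j-1}}{j!}\Big\|\int u^{\otimes j}d\nu(u)\Big\|^2.\tag{3}$$
A point mass $\delta_u$ with $\|u\|\le1/\sigma$ satisfies $\|\delta_u\|_K^2\le\kappa$.

For a finitely supported nonnegative measure $\lambda$, let $Q_\lambda$ be the law of $\sum_uM_uu+\xi$. Here the $M_u\sim\mathrm{Poisson}(\lambda(\{u\}))$ and $\xi\sim\mathcal N(0,\mathrm{Id})$ are independent.

**Lemma 3.2.** *Let $u_1,\dots,u_n\in\mathbb R^d$ and $q\le1/2$. Let $P$ be the law of $\sum_ic_iu_i+\xi$, where the $c_i\sim\mathrm{Bernoulli}(q)$ and $\xi\sim\mathcal N(0,\mathrm{Id})$ are independent. For every $\lambda$ as above,*
$$\mathrm{KL}(P\,\|\,Q_\lambda)\le\Big\|q\sum_i\delta_{u_i}-\lambda\Big\|_K^2+q^2\sum_i\|\delta_{u_i}\|_K^2.$$

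*Proof.* We start with half of the Gaussian noise, and add the other half gradually together with the summands. For $s\in[0,1]$, let $\tau=(1+s)/2$, and take independent $G\sim\mathcal N(0,\tau\,\mathrm{Id})$ and $c_i\sim\mathrm{Bernoulli}(qs)$. Let $f_s$ be the density of $Y=\sum_ic_iu_i+G$. Let $g_s$ be the density of $\sum_uM_uu+G$, where now $M_u\sim\mathrm{Poisson}(s\lambda(\{u\}))$. Put
$$\ell=\ln(f_s/g_s),\qquad H(s)=\int f_s\,\ell.$$
Then $H(0)=0$ and $H(1)=\mathrm{KL}(P\|Q_\lambda)$.

*Regularity.* The density $f_s$ is a finite Gaussian mixture with bounded centers. It and its derivatives have Gaussian tails, uniformly in $s$. The density $g_s$ is bounded, and is at least $e^{-|\lambda|}$ times the density of $G$, where $|\lambda|$ is the total mass. Thus $\ell$ grows at most quadratically. Also, given that the Poisson sum plus $G$ equals $y$, the probability that $\|G\|>r$ is at most $\exp(|\lambda|+(\|y\|^2-r^2)/2\tau)$.

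The ratios $g_s(y-u)/g_s(y)$, $\nabla g_s/g_s$ and $\Delta g_s/g_s$ are conditional expectations of exponentials of linear functions of $G$, or of polynomials in $G$. They therefore grow at most exponentially in $\|y\|$. This justifies the differentiation and integration by parts below.

*The derivative of the entropy.* We have $H'(s)=\int\ell\,\partial_sf_s-\int e^\ell\,\partial_sg_s$. The growing Gaussian variance contributes
$$\tfrac14\int\ell\,\Delta f_s-\tfrac14\int e^\ell\,\Delta g_s=-\tfrac14\mathbb E\|\nabla\ell(Y)\|^2.$$
Write $D_u\ell(y)=\ell(y+u)-\ell(y)$. The growing Bernoulli parameters contribute
$$\sum_iq\,\mathbb E[D_{u_i}\ell(Y)\mid c_i=0]=\mathbb E\sum_iw_iD_{u_i}\ell(Y),\qquad w_i=\frac{q(1-c_i)}{1-qs}.$$
The growing Poisson parameters contribute
$$-\iint e^{\ell(y)}\big(g_s(y-u)-g_s(y)\big)\,dy\,d\lambda(u)=-\int\mathbb E\big[e^{D_u\ell(Y)}-1\big]\,d\lambda(u).$$
Put $\nu=\sum_iw_i\delta_{u_i}-\lambda$. Using $e^x-1\ge x$, we obtain
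$$H'(s)\le-\tfrac14\mathbb E\|\nabla\ell(Y)\|^2+\mathbb E\int D_u\ell(Y)\,d\nu(u).\tag{4}$$

*The first term absorbs the second.* Condition on all the $c_i$. This fixes $\nu$ and leaves only $G$ random. By the Gaussian change of measure,
$$\mathbb E_G\int D_u\ell(Y)\,d\nu(u)=\mathbb E_G[\ell(Y)F],\qquad F=\int\Big(e^{\langle u,G\rangle/\tau-\|u\|^2/2\tau}-1\Big)\,d\nu(u).$$
Here $\mathbb E_GF=0$. Since $\tau\ge1/2$, comparison with (3) gives
$$\tau\,\mathbb E_GF^2=\tau\iint\big(e^{\langle u,v\rangle/\tau}-1\big)\,d\nu\,d\nu=\sum_{j\ge1}\frac{\tau^{1-j}}{j!}\Big\|\int u^{\otimes j}d\nu\Big\|^2\le\|\nu\|_K^2.$$
The Gaussian Poincaré inequality states that $\mathrm{Var}_G\,\ell(Y)\le\tau\,\mathbb E_G\|\nabla\ell(Y)\|^2$. By Cauchy–Schwarz,
$$\mathbb E_G[\ell(Y)F]\le\big(\mathbb E_G\|\nabla\ell(Y)\|^2\big)^{1/2}\|\nu\|_K\le\tfrac14\mathbb E_G\|\nabla\ell(Y)\|^2+\|\nu\|_K^2.$$
Substituting into (4) gives $H'(s)\le\mathbb E\|\nu\|_K^2$.

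The $w_i$ are independent, with mean $q$ and variance $q^3s/(1-qs)\le q^2$. So $\mathbb E\|\nu\|_K^2$ is at most the right-hand side of the lemma. Integrating over $s$ completes the proof. ∎

**Lemma 3.3.** *For every $\mathcal D$ and $1\le k\le n$, the transcript of DP-SGD satisfies*
$$I(y;S\mid z_{\le k})\le2\mu^2n^2/k.$$

*Proof.* Let $Q_t$ be any distribution determined by $(z_{\le k},y_{<t})$. By the chain rule, and because the true conditional marginal minimizes expected relative entropy,
$$I(y;S\mid z_{\le k})\le\sum_{t=1}^T\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(y_t\mid S,y_{<t})\,\|\,Q_t\big).\tag{5}$$
Condition on $(S,y_{<t})$, which fixes $\phi_t$. The algorithm never sees our random order, so $z_{\le k}$ is still a uniform sample from $S$ without replacement. Such draws are negatively correlated. Hence, for any Hilbert-valued map $x$ with $\|x(z)\|^2\le\kappa$,
$$\mathbb E\Big\|\sum_{z\in S}x(z)-\frac nk\sum_{j\le k}x(z_j)\Big\|^2\le\frac{n^2\kappa}k.\tag{6}$$

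If $q\le1/2$, take $Q_t=Q_\lambda$ with $\lambda=\frac{qn}k\sum_{j\le k}\delta_{\phi_t(z_j)}$. Lemma 3.2 and (6) bound the $t$-th term of (5) by $q^2\kappa(n^2/k+n)$.

If $q>1/2$, take $Q_t=\mathcal N\big(\frac{qn}k\sum_{j\le k}\phi_t(z_j),\mathrm{Id}\big)$. Convexity of relative entropy and (6) bound the term by $\frac\kappa2\big(nq(1-q)+q^2n^2/k\big)$.

In both cases the term is at most $2q^2\kappa n^2/k$. Sum over $t$ and use (2). ∎

### 3.3 The Bound

**Theorem 3.1 (Subsample Bound).** *For every distribution $\mathcal D$ and every $1\le m<n$,*
$$\mathrm{Adv}_{\rm sgd}(\mu)\le\pi(m)+\frac{2\mu n}m,\qquad\mathrm{Adv}_{\rm pure}(\varepsilon)\le\pi(m)+\sqrt{\frac{\varepsilon n}{2m}}.$$
*Moreover, for DP-SGD some $j\le m$ satisfies $I(y;z_{j+1}\mid z_{\le j})\le8(\mu n/m)^2$.*

*Proof.* For DP-SGD take $k=\lceil m/2\rceil$, so that $k(m-k+1)\ge m^2/4$. By Lemma 3.3, Lemma 3.1 applies to $y$ with $\iota\le8(\mu n/m)^2$.

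For pure DP, fix any training set $S_0$. Group privacy gives the known bound $I(a;S)\le\mathbb E\,\mathrm{KL}(A(S)\|A(S_0))\le\varepsilon n$ [23]. Apply Lemma 3.1 with $k=0$. ∎

For IID data, taking $m=n-1$ recovers an advantage of $O(\mu)$. The information bound does not mention membership, so it also limits attribute inference and reconstruction of a random member.

The factor $n/m$ has the right order. Let the population consist of $n/g$ pairs of households, each with $g$ people, and select one household from each pair independently and uniformly. Given $m$ known members, each person in an unseen pair is the challenge member with probability $1/(2(n-m))\ge1/(2n)$. Therefore $\pi(m)\le mg/n$.

Now run one full-batch step with one coordinate per household and $\sigma=g$, so that $\mu=O(1/g)$. Accepting the household with the larger coordinate in each pair has advantage $\Phi(1/\sqrt2)-1/2>0.26$. For $m=n/(10g)$, the advantage thus exceeds $\pi(m)$ by a constant while $\mu=O(m/n)$.

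## 4 Attacks that Match the Known-Members Adversary

We now show that private algorithms can reproduce the advantage of any release that carries little information. The first construction is the exponential mechanism [24] with a suitable prior, as in [3].

**Lemma 4.1.** *For every release $U$,*
$$\mathrm{Adv}_{\rm pure}(\varepsilon)\ge\mathrm{Adv}(U)-\frac{2I(U;S)}{\varepsilon n}.$$

*Proof.* Let $R^*=R(U)$ be an optimal attack in (1), and let $\omega$ be its marginal law. Put $\beta=\varepsilon n/2$. Let $A(S)$ output $R$ with probability $\omega(R)e^{\beta\,\mathrm{gap}_R(S)}/Z(S)$, where $Z(S)$ normalizes. One replacement changes each gap by at most $1/n$, so $A$ is $(\varepsilon,0)$-DP. For each $S$,
$$\beta\,\mathbb E[\mathrm{gap}_{A(S)}(S)\mid S]\ge\ln Z(S)\ge\beta\,\mathbb E[\mathrm{gap}_{R^*}(S)\mid S]-\mathrm{KL}\big(\mathrm{Law}(R^*\mid S)\,\|\,\omega\big).$$
The first inequality is $\mathrm{KL}(A(S)\|\omega)\ge0$, and the second is $\mathrm{KL}(\mathrm{Law}(R^*\mid S)\|A(S))\ge0$. Average over $S$ and use $I(R^*;S)\le I(U;S)$. ∎

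For DP-SGD, a single algorithm works for all $\mathcal D$ and all $U$. It is one gradient step on a linear model with one-hot features.

**Lemma 4.2.** *For every release $U$ and $0<\mu\le1$,*
$$\mathrm{Adv}_{\rm sgd}(\mu)\ge\mathrm{Adv}(U)-\frac{\sqrt{N\,I(U;S)}}{\mu n}.$$

*Proof.* Put $s=\frac12\ln(1+2\mu^2)\ge\mu^2/2$. For $u\ge0$ let $Y_u=\sqrt u\,h+\xi$, with $\xi$ a standard Gaussian vector independent of $(S,U)$. Then $Y_s$ is the output of Algorithm 2 with $T=q=1$, $\sigma^{-2}=s$ and $\phi_1(z)=e_z/\sigma$. Its parameter is $\mu$.

The I-MMSE formula [17] states that, for any $h$ with finite second moment,
$$I(h;Y_s)=\frac12\int_0^s\mathbb E\|h-\mathbb E[h\mid Y_u]\|^2\,du.$$
Apply it with and without conditioning on $U$, and subtract:
$$I(U;S)\ge I(U;Y_s)=\frac12\int_0^s\mathbb E\big\|\mathbb E[h\mid Y_u,U]-\mathbb E[h\mid Y_u]\big\|^2\,du.$$
For some $u\le s$, the integrand is therefore at most $4I(U;S)/\mu^2$. The last expression in (1) and the inequality $\|\cdot\|_1\le\sqrt N\|\cdot\|_2$ give
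$$\mathrm{Adv}(Y_u)\ge\mathrm{Adv}(Y_u,U)-\frac{\sqrt{N\,I(U;S)}}{\mu n}.$$
Finally, $\mathrm{Adv}(Y_u,U)\ge\mathrm{Adv}(U)$. Also $\mathrm{Adv}(Y_s)\ge\mathrm{Adv}(Y_u)$, because $Y_u$ can be simulated by rescaling $Y_s$ and adding noise. ∎

**Theorem 4.1 (Converse).** *Suppose that $S$ always consists of $n$ distinct records, and put $L=\ln(eN/n)$. For $1\le m<n$ and $\varepsilon,\mu\in(0,1]$,*
$$\mathrm{Adv}_{\rm sgd}(\mu)\ge\pi(m)-\frac{2\sqrt{NLm}}{\mu n},\qquad\mathrm{Adv}_{\rm pure}(\varepsilon)\ge\pi(m)-\frac{3Lm}{\varepsilon n}.$$

*Proof.* Since $n(n-1)\cdots(n-m+1)\ge(n/e)^m$,
$$I(z_{\le m};S)\le m\ln N-m\ln(n/e)=mL.\tag{7}$$
Let $U$ release $m$ records drawn from $S$ without replacement, so that $I(U;S)\le mL$. The challenge member is among them with probability $m/n$. Otherwise the experiment is exactly Algorithm 3. Thus $\mathrm{Adv}(U)\ge\pi(m)-m/n$.

Apply Lemmas 4.1 and 4.2, noting that $m/n$ is at most both $Lm/(\varepsilon n)$ and $\sqrt{NLm}/(\mu n)$. ∎

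## 5 Characterizing the Safe Data Distributions

### 5.1 Representative Training Sets

We call a sampling process representative if, apart from a rare failure event, it is very unlikely to overrepresent any subgroup named in advance.

**Definition 5.1 (Representativeness).** For $\alpha\in(0,1)$ and $b>0$, the distribution $\mathcal D$ is *$(\alpha,b)$-representative* if some collection $E$ of training sets satisfies $\Pr(S\in E)\ge1-\alpha$ and
$$\Pr\big(S\in E,\ \mathrm{gap}_R(S)>\alpha\big)\le e^{-b}\quad\text{for every }R\subseteq\mathcal Z.$$
A sequence $(\mathcal D_n)$ is *representative* if for every $\alpha$ there is $c>0$ such that $\mathcal D_n$ is $(\alpha,cn)$-representative for all large $n$.

Any sampling design whose subgroup counts obey Hoeffding's inequality qualifies, with $b=2\alpha^2n$.

**Theorem 5.1.** *(a) If $\mathcal D$ is $(\alpha,b)$-representative, then $\mathrm{Adv}_{\rm pure}(\varepsilon)\le2\alpha+e^{\varepsilon n-b}$. If also the records are distinct and $0<\mu\le1$, then*
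$$\mathrm{Adv}_{\rm sgd}(\mu)\le2\alpha+\frac{3\mu n\sqrt L+L+1}{b}.$$

*(b) If $\mathcal D$ is not $(\alpha,b)$-representative, then $\mathrm{Adv}_{\rm pure}(\varepsilon)\ge\alpha^2-2(b+1)/(\varepsilon n)$.*

*Proof.* (a) For an optimal attack, let $B$ be the event that $S\in E$ and $\mathrm{gap}_{R(a)}(S)>\alpha$. Then $\mathrm{Adv}(a)\le2\alpha+\Pr(B)$. If $a$ were independent of $S$, the event $B$ would have probability at most $e^{-b}$. For pure DP, comparison with $A(S_0)$ for a fixed $S_0$ gives $\Pr(B)\le e^{\varepsilon n-b}$.

For DP-SGD, combine (7) and Lemma 3.3 with $k=\lceil\mu n/\sqrt L\rceil$:
$$I(a;S)\le kL+2\mu^2n^2/k\le3\mu n\sqrt L+L.\tag{8}$$
Data processing applied to the indicator of $B$ gives $I(a;S)\ge b\Pr(B)-\ln2$, and the bound follows.

(b) Start with $E$ equal to all training sets. While $\Pr(S\in E)\ge1-\alpha$, some $R$ violates Definition 5.1. Delete from $E$ the sets with $\mathrm{gap}_R>\alpha$, and repeat. Each round deletes probability more than $e^{-b}$. So there are fewer than $e^b$ rounds, and together they delete probability more than $\alpha$.

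Let $U$ be the subgroup that caused $S$ to be deleted, or $\emptyset$ if there is none. Then $\mathrm{Adv}(U)\ge\alpha^2$ and $I(U;S)\le\ln(e^b+1)\le b+1$. Apply Lemma 4.1. ∎

**Theorem 5.2 (Characterization).** *Let $\mathcal D_n$ be a distribution on training sets of size $n$, for each $n$.*

*(a) For populations of any size, $\lim_{\varepsilon\to0}\limsup_n\mathrm{Adv}_{\rm pure}(\varepsilon)=0$ if and only if $(\mathcal D_n)$ is representative.*

*(b) If the records are distinct and $N=O(n)$, then*
$$\lim_{\mu\to0}\limsup_{n\to\infty}\mathrm{Adv}_{\rm sgd}(\mu)=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\mathrm{Adv}_{\rm pure}(\varepsilon)=\lim_{p\to0}\limsup_{n\to\infty}\pi(\lceil pn\rceil).$$
*This common value is zero if and only if $(\mathcal D_n)$ is representative.*

*Proof.* The outer limits exist by monotonicity.

(a) If the sequence is representative, Theorem 5.1(a) with $\varepsilon<c$ bounds the limit by $2\alpha$, for every $\alpha$. Otherwise there is an $\alpha$ such that, for every $c>0$, infinitely many $\mathcal D_n$ are not $(\alpha,cn)$-representative. Theorem 5.1(b) then gives $\limsup_n\mathrm{Adv}_{\rm pure}(\varepsilon)\ge\alpha^2-2c/\varepsilon$. Let $c\to0$.

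(b) Take $m=\lceil pn\rceil$ and let $n\to\infty$. In Theorem 3.1, send the privacy parameter to zero and then $p$ to zero. This bounds the first two limits by the third. In Theorem 4.1, both $N/n$ and $L$ are bounded, and sending $p$ to zero first gives the reverse inequalities. The last claim follows from (a). ∎

### 5.2 General Approximate Differential Privacy

Theorem 3.1 uses the structure of DP-SGD, and this is unavoidable. An algorithm is $\mu$-Gaussian DP [10] if, on each adjacent pair of inputs, its two output laws are a common post-processing of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. It then satisfies every $(\varepsilon,\delta)$ and Rényi guarantee of that Gaussian pair. The next example follows earlier uses of codes to show that approximate DP can leak much information about dependent inputs [9, 27].

**Theorem 5.3.** *There are distributions $\mathcal D_n$ of distinct records, with $N=2n$, such that $\pi(m)=m/n$ whenever $m+1\le n/10$, while a $(40/\sqrt n)$-Gaussian DP algorithm has advantage $1/2-o(1)$.*

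Publishing $S$ itself has advantage $1/2$ in this example. By Theorem 3.1, DP-SGD has advantage $O(\sqrt\mu+1/n)$ on the same data.

*Proof.* The binary entropy of $1/10$ is less than half a bit. By a union bound, for large $n$ a random binary linear code of length $n$ and dimension $\lfloor n/2\rfloor$ has distance and dual distance greater than $n/10$ with positive probability. Fix such a code. Identify a codeword $x$ with the training set $\{(i,x_i):i\le n\}$, and let $S$ be a uniform codeword.

Any set of at most $n/10$ coordinates is independent and uniform. Given $z_{\le m}$, the record $z_{m+1}$ is therefore uniform over the $2(n-m)$ records with an unseen index. This gives $\pi(m)=m/n$.

Let $M\le2^{n/2}$ be the number of codewords. Put $r=\lfloor n/20\rfloor$, $\mu=40/\sqrt n$, and
$$\theta(i)=\Phi\big(\mu(r/2-\min(i,r))\big),\qquad Z=1+(M-1)\theta(r).$$
On any input $S$, output each codeword $C$ with probability $\theta(\mathrm{dist}(S,C))/Z$, and output $\emptyset$ otherwise.

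For two adjacent inputs, all codewords but at most one are at distance at least $r$ from both. The two output laws are thus a common post-processing of $\mathrm{Bernoulli}(\theta(i))$ and $\mathrm{Bernoulli}(\theta(i'))$, with $|i-i'|\le1$. These arise by thresholding two unit-variance Gaussians whose means differ by at most $\mu$. So the algorithm is $\mu$-Gaussian DP.

Since $M\theta(r)\le2^{n/2}e^{-\mu^2r^2/8}\to0$ and $\theta(0)\to1$, it outputs $S$ with probability $1-o(1)$. Finally, $\mathrm{gap}_S(S)=1/2$. ∎

The example works because its training sets are far apart. Up to polynomial changes in the parameters and a logarithmic factor, such separation accounts for all leakage under approximate DP.

Call a map $S\mapsto R(S)\subseteq\mathcal Z$ *$t$-separated* if, whenever $\mathrm{dist}(S,S')\le t$, the sets $R(S)$ and $R(S')$ are equal or one of them is empty. Let $\mathrm{Sep}(t)$ be the maximum of $\mathbb E\,\mathrm{gap}_{R(S)}(S)$ over such maps. It is large when much of $\mathcal D$ lies in well-separated clusters, each of which overrepresents some subgroup.

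**Theorem 5.4.** *Let $\varepsilon>0$ and $0<\delta<1$. For every $\mathcal D$ and every integer $t\ge1$,*
$$\mathrm{Adv}_{\rm apx}(\varepsilon,\delta)\le\mathrm{Sep}(t)+2t\varepsilon+2te^{t\varepsilon}(nN)^t\delta.$$
*If $t\ge6+4\ln(1/\delta)/\varepsilon$, then $\mathrm{Adv}_{\rm apx}(\varepsilon,\delta)\ge\mathrm{Sep}(t)-t/n$.*

*Consequently, when $N$ is polynomial in $n$, the advantage tends to zero for some polylogarithmic choice of $1/\varepsilon$ and $\ln(1/\delta)$ if and only if $\mathrm{Sep}(t)\to0$ for some polylogarithmic $t$.*

*Proof.* For the upper bound, let $p(R\mid S)$ be the law of the set accepted by an optimal attack. We use correlated sampling [18]. Draw an IID sequence of uniform pairs $(R_j,u_j)\in2^{\mathcal Z}\times[0,1]$. For each $S$, let $R^*(S)=R_j$ for the first $j$ with $u_j<p(R_j\mid S)$. Then $R^*(S)$ has law $p(\cdot\mid S)$.

The ball of radius $t$ around $S$ contains at most $(nN)^t$ training sets. Put $\eta=te^{t\varepsilon}(nN)^t\delta$. With $S'$ ranging over this ball, group privacy gives
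$$\sum_R\max_{S'}p(R\mid S')\le e^{t\varepsilon}+\eta,\qquad\sum_R\min_{S'}p(R\mid S')\ge e^{-t\varepsilon}(1-\eta).$$
The map $R^*$ is constant on the ball if the first pair accepted by any $S'$ is accepted by all. The probability of this is the second sum divided by the first, which is at least $1-2t\varepsilon-2\eta$. Set $R(S)=R^*(S)$ when $R^*$ is constant on the ball, and $R(S)=\emptyset$ otherwise. This map is always $t$-separated, and it loses at most $2t\varepsilon+2\eta$ in expected gap.

For the lower bound we use propose-test-release [12]. Take an optimal $t$-separated map. Its gaps may be assumed nonnegative, since any value can be replaced by $\emptyset$. Put $r=2+\lceil2\ln(1/\delta)/\varepsilon\rceil\le t/2$. Define $\theta(0)=1$, $\theta(i)=0$ for $i\ge r$, and $\theta(i)=1/(1+e^{\varepsilon(i-r/2)})$ otherwise. Bernoulli laws with consecutive parameters are $(\varepsilon,\delta)$-close in both directions.

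On input $S$, find a nearest $S'$ with $R(S')\ne\emptyset$. Output $R(S')$ with probability $\theta(\mathrm{dist}(S,S'))$, and $\emptyset$ otherwise. By separation, adjacent inputs cannot have different nonempty outputs, so the algorithm is $(\varepsilon,\delta)$-DP. It returns $R(S)$ when that set is nonempty, and otherwise has gap at least $-r/n$.

For the final claim, one direction follows from the lower bound. For the other, take $\varepsilon=1/(t\ln n)$ and $\delta=(nN)^{-2t}$ in the upper bound. ∎

## 6 Discussion

### 6.1 How Much Noise Is Needed

Suppose that $m$ random members say little about who else is a member. Theorem 3.1 then allows the data owner to divide the privacy budget by order $n/m$ instead of by $n$. For pure DP this is the correct scale. A budget $\varepsilon\le2\eta^2m/n$ guarantees advantage at most $\pi(m)+\eta$. For distinct records, a budget $3Lm/(\eta n)\le\varepsilon\le1$ permits advantage at least $\pi(m)-\eta$.

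The synthetic distribution of Humphries et al. lies at one extreme. A single member essentially identifies the subpopulation, so $\pi(1)$ is already close to one.

### 6.2 Limitations

The converse for DP-SGD is weaker than the one for pure DP. It gives a characterization only when $N=O(n)$, and it matches $\pi$ at $m$ of order $\mu^2n$, whereas the upper bound uses $m$ of order $\mu n$. All converses concern the worst algorithm in a class, and a particular network may leak less.

Our DP-SGD analysis covers full batches and Poisson sampling, but not shuffling. The upper bound in Theorem 5.4 needs a very small $\delta$.

Like Algorithm 1 itself, our guarantees average over members. Finally, $\pi$ and representativeness are properties of the sampling process, so a single training set cannot certify them.

## 7 Related Work

### 7.1 Privacy with Dependent Data

Kifer and Machanavajjhala [21] showed that useful releases cannot prevent inference under all priors. Ghosh and Kleinberg [16] and Song et al. [29] bound inference about a fixed individual under assumptions on the prior. Their guarantees hold for every individual. Ours hold for a random member under every prior. Recent work studies non-IID effects in graph learning [20] and causal approaches to evaluating MIAs [15].

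The closest general bound is Theorem 2.2 [22]. For pure DP and DP-SGD, we replace its conditioning on all other records by conditioning on a fraction that vanishes with the budget, and we prove converses for each distribution. Theorem 5.3 shows that this replacement is impossible for all $(\varepsilon,\delta)$-DP algorithms. To our knowledge, no earlier work characterizes the joint distributions that are safe in Algorithm 1.

### 7.2 Information and Generalization

The pure DP half of Theorem 5.1(a) is the max-information argument of Dwork et al. [11], and Bassily and Freund [2] also use concentration in place of independence. Steinke and Ullman [30] derive tail bounds from stability through the exponential mechanism, an idea related to Theorem 5.1(b).

For arbitrary inputs, concentrated DP bounds mutual information by a quantity quadratic in $n$ [8]. Inequality (8) is nearly linear for DP-SGD on populations of polynomial size.

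Approximating a dataset by a small sample is classical in private query release [4]. Lemma 3.2 uses the entropy dissipation method, as applied to diffusions in [5]. Gaussian observations serve as a form of pinning in [14], and correlated sampling relates privacy to other stability notions in [7].

## 8 Conclusion

DP-SGD retains a membership guarantee under any data dependence: it reveals little more than a random sample of order $\mu n$ training records. The guarantee comes from its noisy sums, and does not follow from its privacy parameters alone. When a constant fraction of the population is sampled, a budget independent of $n$ can make the advantage against DP-SGD and pure DP arbitrarily small exactly when the sampling process is representative. In this setting, the recommendation of Humphries et al. is a necessary and sufficient condition.

## References

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. In *CCS*, 2016.

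[2] R. Bassily and Y. Freund. Typical stability. arXiv:1604.03336, 2016.

[3] A. Beimel, K. Nissim, and U. Stemmer. Characterizing the sample complexity of private learners. In *ITCS*, 2013.

[4] A. Blum, K. Ligett, and A. Roth. A learning theory approach to non-interactive database privacy. In *STOC*, 2008.

[5] V. Bogachev, M. Röckner, and S. Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations. *Journal of Functional Analysis*, 2016.

[6] Z. Bu, J. Dong, Q. Long, and W. Su. Deep learning with Gaussian differential privacy. *Harvard Data Science Review*, 2020.

[7] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In *STOC*, 2023.

[8] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

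[9] A. De. Lower bounds in differential privacy. In *TCC*, 2012.

[10] J. Dong, A. Roth, and W. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society, Series B*, 2022.

[11] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NIPS*, 2015.

[12] C. Dwork and J. Lei. Differential privacy and robust statistics. In *STOC*, 2009.

[13] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[14] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 2022.

[15] M. Even, C. Berenfeld, L. Bleistein, T. Cebere, J. Josse, and A. Bellet. Causal evaluation of membership inference attacks. arXiv:2602.02819, 2026.

[16] A. Ghosh and R. Kleinberg. Inferential privacy guarantees for differentially private mechanisms. arXiv:1603.01508, 2016.

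[17] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 2005.

[18] T. Holenstein. Parallel repetition: Simplifications and the no-signaling case. In *STOC*, 2007.

[19] T. Humphries, M. Rafuse, L. Tulloch, S. Oya, I. Goldberg, U. Hengartner, and F. Kerschbaum. Differentially private learning does not bound membership inference. arXiv:2010.12112. Later version: Investigating membership inference attacks under data dependencies.

[20] M. Khosla. Impact of graph structure on membership-inference risk for graph neural networks. arXiv:2601.17130, 2026.

[21] D. Kifer and A. Machanavajjhala. No free lunch in data privacy. In *SIGMOD*, 2011.

[22] A. Kontorovich, M. Sadigurschi, and U. Stemmer. Adaptive data analysis with correlated observations. arXiv:2201.08704, 2022.

[23] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In *FOCS*, 2010.

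[24] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[25] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

[26] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[27] R. Rogers, A. Roth, A. Smith, and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. In *FOCS*, 2016.

[28] R. Shokri, M. Stronati, C. Song, and V. Shmatikov. Membership inference attacks against machine learning models. In *IEEE S&P*, 2017.

[29] S. Song, Y. Wang, and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. In *SIGMOD*, 2017.

[30] T. Steinke and J. Ullman. Subgaussian tail bounds via stability arguments. arXiv:1701.03493, 2017.

[31] S. Yeom, I. Giacomelli, M. Fredrikson, and S. Jha. Privacy risk in machine learning: Analyzing the connection to overfitting. In *CSF*, 2018.
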